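# The Exact Price of Learning to Reach a Goal Quickly and Cheaply

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent in an unknown stochastic shortest path (SSP) problem should reach the goal quickly and pay little on the way. The first regret bound for this setting (Tarbouriech et al., 2020) contains a factor $\sqrt{c_{\max}/c_{\min}}$, which later work removed by measuring cost alone. We show that this factor is unavoidable once both objectives count, even on instances where one policy is optimal for both. Let $N=S(A-1)+1$, for $S$ states and $A$ actions. In the worst case, every learner exceeds the optimal time or the optimal cost by a factor

$$\tfrac N2\Big(1+\sqrt{c_{\max}/c_{\min}}\Big),$$

with $N/2$ rounded down when $N$ is odd. This holds for expectations and for tail exponents. For tail exponents we give an algorithm that attains the constant, and we determine the whole trade-off between the two objectives. For uniform costs and large diameter, we also show that the best probability of missing a deadline for $K$ episodes is asymptotically the $N$-th root of that of an agent who knows the dynamics.

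## 1. Introduction

We study how well an agent can be guaranteed to reach a goal state when the dynamics are unknown. Tarbouriech et al. (2020) gave the first no-regret algorithm for this problem, UC-SSP, and built it around two objectives. Its first phase minimizes cost. After a pivot horizon, a second phase minimizes time. With SSP-diameter $D$ and cost ratio $\rho=c_{\max}/c_{\min}$, its regret after $K$ episodes is

$$\widetilde O\big(c_{\max}DS\sqrt{\rho ADK}+c_{\max}S^2AD^2\big).$$

The last term pays for the second phase. We ask how fast such a phase can be, and how well any learner can serve the two objectives together.

Later work falls into two groups. The first improves the regret. Rosenberg et al. (2020) removed the polynomial dependence on $1/c_{\min}$ from the leading term and proved the lower bound $\Omega(B_\star\sqrt{SAK})$, where $B_\star\le c_{\max}D$ is the largest optimal value. Cohen et al. (2021) and Tarbouriech et al. (2021) matched it. The best published bound we know is $\widetilde O(B_\star\sqrt{SAK}+B_\star S^2A)$ (Tarbouriech et al., 2021; Dann et al., 2023; Xu et al., 2026). These results measure cost only. They do not determine the additive term or the dependence on the confidence level.

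The second group studies the identification of a good policy. The lower bound closest to ours is that of Chen et al. (2023), who use slow, cheap actions to show that identification needs a number of samples proportional to $1/c_{\min}$. Error exponents for identification have been studied in bandits (Komiyama et al., 2022) and in MDPs (Hu et al., 2026). Our learner has nothing to identify, since it only has to arrive. We compare it with an informed agent through a ratio of exponents, as Feder and Merhav (2002) do in hypothesis testing.

Our contributions are as follows. **1)** For uniform costs, we show that learning divides the exponent of missing a deadline by $N$. This identifies the optimal coefficient of $\log(1/\delta)$ in the regret as $c_{\max}ND$ for large $D$ (Sect. 3). **2)** For general costs, we prove a lower bound on the trade-off between time and cost (Sect. 4.1). **3)** We match it in tail exponent with an algorithm that knows nothing about the dynamics (Sect. 4.2–4.4). **4)** We treat small diameters and zero costs (Sect. 5).

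## 2. Stochastic Shortest Path (SSP)

An SSP $M=\langle\mathcal S',\mathcal A,c,p,s_0\rangle$ has states $\mathcal S'=\mathcal S\cup\{\bar s\}$, with goal $\bar s$ and initial state $s_0\in\mathcal S$. We set $S=|\mathcal S|$, $A=|\mathcal A|\ge2$ and $N=S(A-1)+1$. The costs $c$ are known and deterministic, and the transitions $p$ are unknown. We keep the two assumptions of Tarbouriech et al. (2020).

**Assumption 1.** All costs lie in $[c_{\min},c_{\max}]$, with $c_{\min}>0$.

**Assumption 2.** The SSP-diameter $D$ is finite. It is the maximum over starting states of the least expected time to reach $\bar s$.

A stationary policy is *proper* if it reaches $\bar s$ almost surely from every state. Under Asm. 1 and 2, some proper deterministic policy is optimal, and its value satisfies

$$V^\star(s)=\min_a\Big\{c(s,a)+\sum_{y\in\mathcal S}p(y|s,a)V^\star(y)\Big\}$$

(Bertsekas and Tsitsiklis, 1991). Let $B_\star=\max_sV^\star(s)$.

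A *strategy* $\mathfrak A$ is any randomized, history-dependent rule for choosing actions. Let $\tau$ be the length of its first episode and $C$ the cost of that episode. Let $C_t$ be the cost of the first $t$ steps. The *tail exponent* of the cost is

$$\kappa_c(\mathfrak A,M)=\sup\big\{\theta>0:\ \mathbb E_s[e^{\theta C}]<\infty\text{ for every starting state }s\big\},$$

with $\sup\emptyset=0$. Thus $1/\kappa_c$ is the best asymptotic coefficient of $\log(1/\delta)$ in a bound on $C$ that holds with probability $1-\delta$. Let $\kappa_c^\star(M)$ be the supremum over all strategies, including those tailored to $p$. Define $\kappa_1$ and $\kappa_1^\star$ in the same way with $\tau$ in place of $C$.

**Lemma 1.** *For $\theta>0$, we have $\kappa_c\ge\theta$ if and only if $\max_s\mathbb E_s[e^{\theta C_t};\tau>t]\le e^{o(t)}$. Moreover, $\kappa_c^\star\ge1/B_\star$ and $\kappa_1^\star\ge1/D$.*

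**Learning problem.** A learner is a strategy that may depend on $c$ but not on $p$. We write $T_K$ for the number of steps in its first $K$ episodes. Its regret is the cost of these episodes minus $KV^\star(s_0)$.

**Definition 1.** A pair $(\alpha,\beta)$ is *achievable in mean* if, for every cost function with values in $[c_{\min},c_{\max}]$, some learner satisfies

$$\mathbb E[\tau]\le\alpha D\quad\text{and}\quad\mathbb E[C]\le\beta B_\star$$

for every $p$ satisfying Asm. 2. The pair is *achievable in tail* if the same holds with the requirements $\kappa_1\ge\kappa_1^\star/\alpha$ and $\kappa_c\ge\kappa_c^\star/\beta$.

**Ring instances.** Our lower bounds use one family. Arrange the $S$ states in a directed cycle. At each state one action *moves* to the next state, and the other $A-1$ actions *stay*. All moving pairs form one class and each staying pair forms its own, so there are $N$ classes.

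For $z\in[0,1)^N$, the instance $M_z$ sends a pair of class $i$ to the goal with probability $z_i$. Otherwise the pair moves or stays as described. The SSP-diameter is at most $S-1+1/\max_iz_i$. If exactly one $z_i$ is positive, exactly one stationary deterministic policy is proper, so that policy minimizes both time and cost.

## 3. Uniform-cost SSP

With uniform costs the two objectives coincide, and the question is how reliably a learner can complete $K$ episodes in $T$ steps. Define

$$P^\star(K,T)=\inf_{\mathfrak A}\sup_M\mathbb P(T_K>T),$$

where $M$ has $S$ states, $A$ actions and SSP-diameter at most $D$. In this section the learner may know $K$, $T$ and $D$. We write $\mathrm{kl}$ for the binary relative entropy.

**Theorem 1.** *Let $D\ge S+1$ and $T>DK$. Then*

$$P^\star(K,T)\ \ge\ \frac1{\sqrt{8K}}\exp\Big(-\frac TN\,\mathrm{kl}\Big(\frac{K-1}T,\frac1{D-S+1}\Big)\Big),$$

*and the prefactor can be dropped when $K=1$. Conversely,*

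$$P^\star(K,T)\ \le\ \exp\Big(-\frac TN\,\mathrm{kl}\Big(\frac KT,\frac1D\Big)+O\big(S\sqrt A\,T^{2/3}\log(ST)\big)\Big).$$

Let $T\to\infty$ with $K/T\to\lambda<1/D$. An agent who knows $p$ has worst-case exponent $\mathrm{kl}(\lambda,1/D)$ (App. B). The best learner has an exponent between $\mathrm{kl}(\lambda,1/D)/N$ and $\mathrm{kl}(\lambda,1/(D-S+1))/N$. The ratio of these two bounds tends to one as $S/D\to0$ with $\lambda D$ fixed. In this sense, learning takes the $N$-th root of the failure probability.

Let $\Delta^\star(K,\delta)$ be the best regret bound that can be guaranteed with probability $1-\delta$, over all costs satisfying Asm. 1 and all instances of SSP-diameter at most $D$.

**Corollary 1.** *Let $D\ge S+1$. For every $K$ and $\delta$,*

$$\Delta^\star(K,\delta)\ge c_{\max}\big(N(D-S)\log(1/\delta)-KD\big).$$

*For fixed $K$ and $\delta\to0$, we have $\Delta^\star(K,\delta)\le(1+o(1))\,c_{\max}ND\log(1/\delta)$.*

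At high confidence, the coefficient $S^2AD^2$ of UC-SSP can therefore be reduced to $ND$, and for large $D$ no further. For comparison, the additive term of Dann et al. (2023) multiplies $\log(1/\delta)$ by $B_\star S^2A$ and further logarithms. Tarbouriech et al. (2021) conjectured an additive term linear in $SA$. Cor. 1 confirms this, with its constant, in the limit $\delta\to0$ only.

## 4. General SSP

With unequal costs, a learner must decide how to divide its trials. To be fast, it should give each candidate route an equal share of its time. To be cheap, it should give each an equal share of its spending. These requirements conflict even when an informed agent faces no conflict.

### 4.1. The Lower Bound

The trade-off is governed by the inequalities

$$\alpha\ge N,\qquad\beta\ge N,\qquad(\alpha-N+k)(\beta-k)\ \ge\ k(N-k)\,\rho.\tag{1}$$

**Theorem 2.** *If $(\alpha,\beta)$ is achievable in mean or in tail, then Eq. (1) holds for every integer $k\in[0,N]$. In particular,*

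$$\max\{\alpha,\beta\}\ge\lfloor N/2\rfloor(1+\sqrt\rho)\qquad\text{and}\qquad\alpha\beta\ge\lfloor N^2/4\rfloor\,\rho.$$

*This remains true if the guarantees are required only on ring instances with a unique proper deterministic policy.*

The proof (App. C) makes $k$ classes cheap and the others expensive. For the mean, the difficulty is that a learner can change its allocation over time, for example by trying cheap routes first. A potential function shows that no such schedule beats a constant allocation.

### 4.2. The COVER-SSP Algorithm

Events of exponentially small probability include those on which the observations are misleading for a constant fraction of the time. The algorithm therefore does not rely on an accurate estimate of $p$. It maintains a fictitious model and works out how that model should be explored. It then corrects the model by the difference between the observed transitions and those the exploration would have produced.

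**Kernels.** Let $\mathcal O$ be a set of outcomes. We take $\mathcal O=\mathcal S$ for a single episode and $\mathcal O=\mathcal S'$ for Thm. 1. The state following outcome $o$ is $[o]=o$ if $o\in\mathcal S$, and $[\bar s]=s_0$. A *kernel* is a map $f:\mathcal S\times\mathcal A\times\mathcal O\to[0,\infty)$. It has $d=SA|\mathcal O|$ entries and acts on $u\in\mathbb R^{\mathcal S}$ by

$$(fu)(s,a)=\sum_{o\in\mathcal O}f(s,a,o)\,u([o]).$$

Products and logarithms of kernels are entrywise. We regard $p$, restricted to $\mathcal O$, as a kernel. A *fictitious model* is a kernel $q$ with positive entries and $\sum_oq(s,a,o)=1$. When $\mathcal O=\mathcal S$, it describes an environment in which the goal is never reached.

**Covers.** Let $\mathcal W(q)$ be the polytope of stationary state-action distributions of $q$. These are the probability vectors $w$ such that

$$\sum_{s,a}w(s,a)\big[(qv)(s,a)-v(s)\big]=0\quad\text{for all }v\in\mathbb R^{\mathcal S}.\tag{2}$$

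For $\ell\in\mathbb R^{\mathcal S\times\mathcal A}$, we say that $w\in\mathcal W(q)$ *$\alpha$-covers* $\ell$ if either $\langle w,\ell\rangle\le0$ or

$$\langle w,\ell\rangle\,w'\ \le\ \alpha\,\langle w',\ell\rangle\,w\quad\text{entrywise, for all }w'\in\mathcal W(q).\tag{3}$$

Eq. (3) says that, per unit of $\ell$ spent, $w$ visits every pair at least $1/\alpha$ times as often as any other stationary distribution does. It is a weighted form of coverability (Xie et al., 2023). The property is unchanged when $\ell$ is multiplied by a positive number.

**Stages.** A *response rule* assigns a distribution $\mathsf w(q)\in\mathcal W(q)$ to each fictitious model. In Alg. 1, all ties are broken by a fixed rule.

> **Algorithm 1:** STAGE$(H,R)$ with response rule $\mathsf w$
>
> Set $f_1\equiv1$ and $\eta=R\sqrt d/H^2$. For attempts $j=1,\dots,H^2$:
>
> 1. Find $\mu_j>0$ and $u_j>0$ such that $\min_a(f_ju_j)(s,a)=\mu_ju_j(s)$ for all $s$. Let $\pi_j(s)$ attain the minimum.
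> 2. Set $q_j(s,a,o)=f_j(s,a,o)\,u_j([o])/(f_ju_j)(s,a)$.
> 3. Set $w_j=\mathsf w(q_j)$ and $m_j(s,a,o)=H\,w_j(s,a)\,q_j(s,a,o)$.
> 4. Run $\pi_j$ for $H$ steps, and let $n_j(s,a,o)$ count the observed transitions. If $\mathcal O=\mathcal S$, halt on reaching the goal.
> 5. Set $f_{j+1}=f_j\,e^{\eta(n_j-m_j)}$, clipped entrywise to $[e^{-R},e^R]$.

Step 1 is the multiplicative Bellman equation of Howard and Matheson (1972). App. F checks that it has a solution.

COVER-SSP$(\alpha,\beta)$ takes $\mathcal O=\mathcal S$ and runs STAGE$(H,\log(2SH))$ for $H=1,2,4,\dots$ until it reaches the goal. Its rule returns a distribution that $\alpha$-covers the all-ones vector $\mathbf 1$ and $\beta$-covers $c$. Lem. 2 below shows that one exists.

### 4.3. Analysis of COVER-SSP

**Theorem 3.** *Suppose that Eq. (1) holds for every real $k\in[0,N]$. Then, on every instance satisfying Asm. 1 and 2, COVER-SSP$(\alpha,\beta)$ has*

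$$\kappa_1\ge\kappa_1^\star/\alpha\qquad\text{and}\qquad\kappa_c\ge\kappa_c^\star/\beta.$$

*In particular, $\alpha=\beta=\frac N2(1+\sqrt\rho)$ is achievable in tail.*

**The frontier.** Thm. 2 and 3 differ only in whether $k$ is an integer. For $\alpha,\beta\ge N$, let

$$\Phi(\alpha,\beta)=\sqrt{\beta(\alpha-N)}+\sqrt{\alpha(\beta-N)}.$$

App. G shows that

$$\Phi\ge\sqrt{N^2(\rho-1)}\ \text{ is sufficient,}\qquad\Phi\ge\sqrt{N(N-1)(\rho-1)}\ \text{ is necessary.}\tag{4}$$

Since $\Phi(x\alpha,x\beta)\ge x\,\Phi(\alpha,\beta)$ for $x\ge1$, this determines the whole frontier within a factor $\sqrt{N/(N-1)}$. For even $N$, the balanced point is exact.

**Dependency on cost range.** Either objective alone has price $N$, since $(N,N\rho)$ and $(N\rho,N)$ are achievable in tail. However, a learner with the optimal cost price $\beta=N$ must have $\alpha\ge1+(N-1)\rho$, by Eq. (1) with $k=N-1$.

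Thm. 2 does not say that $\sqrt\rho$ is needed in the regret, where it is known to be removable. It says that a learner whose cost is within a factor $\mathrm{polylog}(\rho)$ of $B_\star$ must sometimes be slower than $D$ by a factor nearly linear in $\rho$.

**Use as a second phase.** Like the second phase of UC-SSP, the algorithm is a sequence of attempts with deterministic stationary policies and prescribed lengths. Its exponents are preserved if any other algorithm is first run for a bounded number of steps.

### 4.4. Proof Sketch of Thm. 3

The proof has three steps, given in full in App. D–G. The first finds good distributions for a fixed fictitious model. The number $N$ appears because Eq. (2) imposes $S-1$ independent constraints on $SA$ variables.

**Lemma 2.** *Let $q$ be a fictitious model. (i) Every $\ell$ has an $N$-cover. (ii) If Eq. (1) holds for all real $k\in[0,N]$, then some $w\in\mathcal W(q)$ both $\alpha$-covers $\mathbf 1$ and $\beta$-covers $c$.*

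The second step shows that a cover gathers evidence against $q$ at a $1/\alpha$ fraction of the informed rate. For $\phi:\mathcal S\times\mathcal A\times\mathcal O\to\mathbb R$, we say that a vector $u>0$ *certifies* $\phi$ if

$$\min_a\big((e^\phi p)u\big)(s,a)\le u(s)\quad\text{for all }s.$$

We also write

$$\phi_q(s,a)=\sum_oq(s,a,o)\phi(s,a,o),\qquad I(w,q,g)=\sum_{s,a,o}w(s,a)\,q(s,a,o)\log\frac{q(s,a,o)}{g(s,a,o)}.$$

**Lemma 3.** *Let $u$ certify $\phi$, let $\varepsilon>0$, and set*

$$\xi=\varepsilon\,|\mathcal O|\,\max\{1,e^{\max\phi}\}\,\frac{\max u}{\min u}.$$

*If $w\in\mathcal W(q)$ $\alpha$-covers $\phi_q$, then $I\big(w,q,\,e^{\phi/\alpha}(p+\varepsilon)\big)\ge-\xi$.*

The third step passes from fixed models to arbitrary observations. A stage is deterministic, so its starting state and its outcomes determine all its states and actions. Define

$$Z_t(g)=\sum_{(o_1,\dots,o_t)\in\mathcal O^t}\ \prod_{i=1}^tg(s_i,a_i,o_i).$$

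**Lemma 4.** *Let $R\ge\log|\mathcal O|$ be positive, let $\xi\ge0$, and let $g$ be a kernel with $|\log g|\le R$. Suppose that $I(\mathsf w(q),q,g)\ge-\xi$ for every fictitious model $q$. Then, from every starting state and for every $t\le H^3$, STAGE$(H,R)$ satisfies*

$$Z_t(g)\le\exp\big(\xi t+6R\sqrt d\,H^2\big).$$

Alg. 1 does not use $g$, so this bound holds for all such kernels at once. The argument is a form of Blackwell (1956) approachability. Steering toward a response to a fictitious opponent is an idea of Bernstein and Shimkin (2015). Steering by online gradient descent (Zinkevich, 2003) follows Abernethy et al. (2011). Approachability in controlled Markov chains goes back to Shimkin and Shwartz (1993).

## 5. Relaxation of Assumptions

**Diameters smaller than $S$.** The ring needs $D>S$ only because it is slow to traverse. For $D\ge4$, let $b=\lceil S/\sqrt D\rceil$ and take a balanced binary tree with $b$ leaves. Its $b-1$ internal nodes are states with two moving actions each. Divide the other $S-b+1\ge b$ states evenly among $b$ directed paths. Each path replaces a leaf and ends with a move to the root. All other actions stay, and the moving pairs again form one class.

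There are now $N'=N-b+1\ge N(1-D^{-1/2})$ classes. Each path has at most $\sqrt D$ states, so any state can be reached from any other in at most $L=2(\sqrt D+\log_2S+1)$ moves. When $D>L+1$, the proof of the lower bound in Thm. 1 applies with $N'$ in place of $N$ and $D-L$ in place of $D-S+1$. The constant $ND$ of Cor. 1 is thus asymptotically exact whenever $D/\log(2S)\to\infty$.

**Zero costs.** If $c_{\min}=0$, no trade-off is possible. Take one state and two staying actions, with costs $0$ and $1$. Suppose that a learner's expected cost is bounded uniformly over the instances where only the free action can terminate, all of which have $B_\star=0$.

Let the termination probability tend to zero. By monotone convergence, when neither action terminates, the learner plays the costly action finitely often almost surely. Hence it fails to arrive with positive probability when only the costly action terminates, with probability $1/2$ per step. Chen et al. (2023) give a related obstruction for regret.

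## 6. Conclusion and Extensions

In tail exponent, ignorance of the dynamics costs a factor $N=S(A-1)+1$ for either objective of goal-oriented learning. For both together it costs $\frac N2(1+\sqrt{c_{\max}/c_{\min}})$, up to rounding.

Our matching upper bounds are asymptotic in the confidence level. For expectations we prove only the lower bound, and we do not know whether its constant is attained. It would also be useful to reduce the $T^{2/3}$ term in Thm. 1, which restricts the upper bound to very small failure probabilities.

## A. Proof of Lem. 1

Let $0<\theta'<\theta$. If $\kappa_c\ge\theta$, then $\mathbb E_s[e^{\theta'C}]<\infty$ and

$$\mathbb E_s[e^{\theta C_t};\tau>t]\le e^{(\theta-\theta')c_{\max}t}\,\mathbb E_s[e^{\theta'C}].$$

As $\theta'$ is arbitrary, the left side is at most $e^{o(t)}$.

Conversely, that bound gives $\mathbb E_s[e^{\theta'C_t};\tau>t]\le e^{-(\theta-\theta')c_{\min}t+o(t)}$. Hence $\tau<\infty$ almost surely, and

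$$\mathbb E_s[e^{\theta'C}]\le e^{\theta'c_{\max}}\sum_{t\ge0}\mathbb E_s[e^{\theta'C_t};\tau>t]<\infty.$$

Finally, an optimal action $a$ at $s$ satisfies

$$\sum_{y\in\mathcal S}p(y|s,a)V^\star(y)=V^\star(s)-c(s,a)\le V^\star(s)\,e^{-c(s,a)/B_\star}.$$

By induction, the optimal policy has $\mathbb E_s[e^{C_t/B_\star}V^\star(s_{t+1});\tau>t]\le B_\star$. Since $V^\star\ge c_{\min}$, the first part gives $\kappa_c^\star\ge1/B_\star$. Unit costs give $\kappa_1^\star\ge1/D$. ∎

## B. Proof of Thm. 1 and Cor. 1

Run the learner for $T$ steps, continuing past episode $K$ if necessary. Let $G$ be the number of arrivals at the goal, so that $\{T_K>T\}=\{G<K\}$.

**Lower bound.** Set $\lambda=(K-1)/T$ and $\zeta=1/(D-S+1)$. Let $\mathbb P_0$ be the law of the history in the ring where every $z_i=\lambda$. For $i=1,\dots,N$, let $\mathbb P_i$ be the law when $z_i$ alone is changed to $\zeta$. These $N$ instances have SSP-diameter at most $D$.

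On histories of positive $\mathbb P_0$-probability, let $L_i$ be the likelihood ratio of $\mathbb P_i$ to $\mathbb P_0$. Every step belongs to exactly one class. On the event $E=\{G=K-1\}$ we therefore have, with the first factor absent if $K=1$,

$$\prod_{i=1}^NL_i=\Big(\frac\zeta\lambda\Big)^{K-1}\Big(\frac{1-\zeta}{1-\lambda}\Big)^{T-K+1}=e^{-T\,\mathrm{kl}(\lambda,\zeta)}.$$

The inequality of arithmetic and geometric means gives

$$\frac1N\sum_{i=1}^N\mathbb P_i(T_K>T)\ \ge\ \mathbb E_0\Big[\frac1N\sum_iL_i\,;E\Big]\ \ge\ \mathbb P_0(E)\,e^{-T\,\mathrm{kl}(\lambda,\zeta)/N}.\tag{5}$$

Under $\mathbb P_0$, $G$ is binomial with parameters $(T,\lambda)$. If $K=1$, then $\mathbb P_0(E)=1$. Otherwise, a binomial variable equals its integer mean with probability at least $(8T\lambda(1-\lambda))^{-1/2}$ (Cover and Thomas, 2006, Lem. 17.5.1). This is at least $(8K)^{-1/2}$.

**Upper bound.** Take $\mathcal O=\mathcal S'$, and now set

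$$\lambda=\frac KT,\qquad b=\frac{\lambda D(D-1)}{1-\lambda D}>0.$$

Define $\phi$ by

$$e^{\phi(s,a,o)}=\frac{1-\lambda}{1-1/D}=\frac{b+D}{b+D-1}\quad(o\ne\bar s),\qquad e^{\phi(s,a,\bar s)}=\lambda D=\frac b{b+D-1}.$$

Let $V(s)\in[1,D]$ be the least expected time to the goal from $s$, and let $u=b+V$. For a time-optimal action $a$, the bound $V(s_0)\le D$ and the Bellman equation give

$$\big((e^\phi p)u\big)(s,a)\le\frac{b+D}{b+D-1}\,\big(b+V(s)-1\big)\le u(s).$$

So $u$ certifies $\phi$. Moreover, $\max u/\min u\le D\le T$ and $1/T\le e^\phi\le2$.

Run one stage with $H=\lceil T^{1/3}\rceil$ and $R=\log((S+1)T^3)$. Let $\mathsf w(q)$ be an $N$-cover of $\phi_q$, which exists by Lem. 2(i) and does not depend on $p$. Set $\varepsilon=1/((S+1)T^2)$ and $g=e^{\phi/N}(p+\varepsilon)$. The entries of $g$ lie in $[\varepsilon/T,4]$, so $|\log g|\le R$. Lem. 3 applies with $\xi\le2/T$, and Lem. 4 gives

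$$\mathbb E\Big[\exp\Big(\frac1N\sum_{t\le T}\phi(s_t,a_t,o_t)\Big)\Big]\le Z_T(g)\le\exp\big(2+6R\sqrt d\,H^2\big).$$

The function $\phi$ is negative at the goal and positive elsewhere. On $\{G\le K\}$ we thus have $\sum_{t\le T}\phi\ge T\,\mathrm{kl}(\lambda,1/D)$. Markov's inequality and $d\le2S^2A$ complete the proof. ∎

For an informed agent, the same certificate shows that the time-optimal policy has $\mathbb E[\exp\sum_{t\le T}\phi]\le D$. It therefore fails with probability at most $De^{-T\,\mathrm{kl}(\lambda,1/D)}$. The ring with every $z_i=1/D$ shows that this exponent is tight.

**Proof of Cor. 1.** Take $c\equiv c_{\max}$, so that the regret is at least $c_{\max}(T_1-KD)$. We have $\mathrm{kl}(0,\zeta)\le\zeta/(1-\zeta)=1/(D-S)$. Apply Eq. (5) with $K=1$ and with $T$ the largest integer strictly below $N(D-S)\log(1/\delta)$. On some instance, $T_1\ge N(D-S)\log(1/\delta)$ then has probability greater than $\delta$.

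For the upper bound, the regret is at most $c_{\max}T_K$ for every cost function. Apply Thm. 1, noting that $\mathrm{kl}(K/T,1/D)\to-\log(1-1/D)\ge1/D$ as $T\to\infty$. ∎

## C. Proof of Thm. 2

Rescale the costs so that $c_{\min}=1$ and $c_{\max}=\rho$. Let $M(i,\epsilon)$ be the ring with $z_i=1-e^{-\epsilon}$ and all other coordinates zero. Its proper policy takes at most $S-1$ steps plus a geometric number of steps. Hence

$$D\le S+1/\epsilon\qquad\text{and}\qquad\kappa_1^\star\ge\epsilon.\tag{6}$$

Let $\mathbb E_0$ refer to the ring with $z=0$. Let $\nu_i(t)$ count the steps of class $i$ among the first $t$. If $F\ge0$ is a function of the history up to and including the action at step $t+1$, then

$$\mathbb E_{M(i,\epsilon)}[F;\tau>t]=\mathbb E_0\big[F\,e^{-\epsilon\nu_i(t)}\big].\tag{7}$$

**The bounds $\alpha,\beta\ge N$.** Take $c\equiv1$, so that $C=\tau$. By Eq. (7) and convexity, the average over $i$ of $\mathbb P_{M(i,\epsilon)}(\tau>t)$ is at least $e^{-\epsilon t/N}$. So some instance has $\mathbb E[\tau]\ge N/\epsilon$, and some instance has $\kappa_1\le\epsilon/N$. Compare with Eq. (6), letting $\epsilon\to0$ for the mean. This also settles $k=0$ and $k=N$.

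Now fix $1\le k\le N-1$ and let $l=N-k$. Give cost $1$ to $k$ *cheap* classes, including the moving class. Give cost $\rho$ to the $l$ remaining *expensive* classes. Let $X_t$ and $Y_t$ count the cheap and the expensive steps among the first $t$. For cheap $i$, the proper policy pays $1$ per step, so $M(i,\epsilon)$ has $B_\star\le S+1/\epsilon$ and $\kappa_c^\star\ge\epsilon$.

**Achievability in tail.** Take $\epsilon=1$. For expensive $i$, Jensen's inequality, Eq. (7) and Lem. 1 give

$$\exp\big(t/\alpha-\mathbb E_0[\nu_i(t)]\big)\le\mathbb E_{M(i,1)}[e^{t/\alpha};\tau>t]\le e^{o(t)}.$$

For cheap $i$, the same argument applied to the cost gives

$$\mathbb E_0[\nu_i(t)]\ge\mathbb E_0[X_t+\rho Y_t]/\beta-o(t).$$

Let $(\bar x,\bar y)$ be a limit point of $\mathbb E_0[(X_t,Y_t)]/t$, so that $\bar x+\bar y=1$. Summing over the classes of each type,

$$\alpha\bar y\ge l(\bar x+\bar y),\qquad\beta\bar x\ge k(\bar x+\rho\bar y).$$

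In particular $\bar x,\bar y>0$. Multiplying $(\alpha-l)\bar y\ge l\bar x$ by $(\beta-k)\bar x\ge k\rho\bar y$ yields Eq. (1).

**Achievability in mean.** Fix $r>0$. Use the instances $M(i,\epsilon)$ for cheap $i$ and $M(i,r\epsilon)$ for expensive $i$. Set

$$x_t=\epsilon X_t/k,\qquad y_t=r\epsilon Y_t/l.$$

Write $\Delta x_t=x_{t+1}-x_t$ and $\Delta y_t=y_{t+1}-y_t$, and define

$$U_1=\sum_{t\ge0}e^{-y_t}\Delta x_t,\qquad U_2=\sum_{t\ge0}e^{-x_t}\Delta y_t.$$

We claim that every infinite trajectory satisfies

$$U_1+U_2\ge2.\tag{8}$$

Consider the symmetric, continuous potential

$$\Psi(x,y)=-(2+|x-y|)\,e^{-\max\{x,y\}}.$$

For $x>y$, we have $\partial_y\Psi=e^{-x}$ and $\partial_x\Psi=(1+x-y)e^{-x}\le e^{-y}$. By symmetry, $\partial_x\Psi\le e^{-y}$ and $\partial_y\Psi\le e^{-x}$ on both sides of the diagonal. Each step changes only one coordinate, so

$$\Psi(x_{t+1},y_{t+1})-\Psi(x_t,y_t)\le e^{-y_t}\Delta x_t+e^{-x_t}\Delta y_t.$$

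We have $\Psi(0,0)=-2$, and $\Psi(x_t,y_t)\to0$ because $X_t+Y_t=t$. Summing over $t$ proves Eq. (8).

Let $\bar\tau$ be the average of $\mathbb E[\tau]$ over the expensive instances. Let $\bar C$ be the average of $\mathbb E[C]$ over the cheap ones. By Eq. (7) and convexity,

$$\bar\tau\ge\mathbb E_0\sum_{t\ge0}e^{-y_t},\qquad\bar C\ge\mathbb E_0\sum_{t\ge0}c(s_{t+1},a_{t+1})\,e^{-x_t}.$$

At every step,

$$r\epsilon=kr\,\Delta x_t+l\,\Delta y_t,\qquad\epsilon\,c(s_{t+1},a_{t+1})=k\,\Delta x_t+\frac{\rho l}r\,\Delta y_t.$$

Since $\bar\tau$ and $\bar C$ are finite, both $x_t$ and $y_t$ tend to infinity $\mathbb P_0$-almost surely. Comparison with $\int_0^\infty e^{-v}dv$ then gives $\sum_te^{-x_t}\Delta x_t\ge1$ and $\sum_te^{-y_t}\Delta y_t\ge1$. Therefore

$$\alpha(1+Sr\epsilon)\ \ge\ r\epsilon\,\bar\tau\ \ge\ l+kr\,\mathbb E_0[U_1],$$

$$\beta(1+S\epsilon)\ \ge\ \epsilon\,\bar C\ \ge\ k+\frac{\rho l}r\,\mathbb E_0[U_2].$$

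By Eq. (8), one of the two expectations is at least $1$. Letting $\epsilon\to0$ shows that, for every $r>0$,

$$\alpha\ge l+kr\qquad\text{or}\qquad\beta\ge k+\rho l/r.$$

Letting $r$ decrease to $(\alpha-l)/k$ gives Eq. (1).

The two stated consequences follow from Eq. (1) with $k=\lfloor N/2\rfloor$. ∎

## D. Proof of Lem. 2

**(i)** If $(qv)(s,a)=v(s)$ for all $(s,a)$, then $v$ is constant. To see this, evaluate at a maximizer of $v$ and use $q>0$. So the map $v\mapsto qv-v$ has rank $S-1$. By Eq. (2), $\mathcal W(q)$ spans a space of dimension $n\le SA-(S-1)=N$.

We may assume that $\langle w',\ell\rangle>0$ on all of $\mathcal W(q)$, since otherwise a cover exists by definition. Then

$$\mathcal K=\{w'/\langle w',\ell\rangle:\ w'\in\mathcal W(q)\}$$

is a compact set of nonnegative vectors spanning the same space.

Following Awerbuch and Kleinberg (2008), choose $v_1,\dots,v_n\in\mathcal K$ with the largest absolute determinant in that space. By Cramer's rule, every $v\in\mathcal K$ is a linear combination of the $v_i$ with coefficients in $[-1,1]$. Hence $v\le v_+:=\sum_iv_i$ entrywise. The vector $w=v_+/\|v_+\|_1$ lies in $\mathcal W(q)$ and satisfies $n\,w/\langle w,\ell\rangle=v_+$. This gives Eq. (3) with $\alpha=N$.

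**(ii)** Rescale so that $c_{\min}=1$. If $\rho=1$, part (i) suffices, so assume $\rho>1$. For $r\in[1,\rho]$, let $\psi_r$ be the affine function with $\psi_r(1)=1/r$ and $\psi_r(\rho)=1$. Checking the endpoints shows that

$$0<\psi_r(x)\le\min\{1,x/r\}\qquad\text{for }x\in[1,\rho].$$

Let $\mathcal G$ be the set of pairs $(r,w)$ such that $w$ $N$-covers $\psi_r(c)$. This set is compact. Its fibre over each $r$ is nonempty by (i), and convex because Eq. (3) is linear in $w$.

Take $(r,w)\in\mathcal G$ and let $\bar c=\langle w,c\rangle$. For every $w'\in\mathcal W(q)$,

$$w'\ \le\ \frac{N\,\psi_r(\langle w',c\rangle)}{\psi_r(\bar c)}\,w\ \le\ \frac N{\psi_r(\bar c)}\min\Big\{1,\frac{\langle w',c\rangle}r\Big\}\,w.$$

So $w$ $\alpha'$-covers $\mathbf 1$ and $\beta'$-covers $c$, where

$$\alpha'=\frac N{\psi_r(\bar c)},\qquad\beta'=\frac{N\bar c}{r\,\psi_r(\bar c)}.$$

Write $\bar c=\gamma+(1-\gamma)\rho$ with $\gamma\in[0,1]$, so that $\psi_r(\bar c)=\gamma/r+1-\gamma$. Setting $k=N\gamma/(r\psi_r(\bar c))\in[0,N]$, we obtain

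$$\alpha'=N-k+kr,\qquad\beta'=k+(N-k)\rho/r.$$

If both $\alpha'>\alpha$ and $\beta'>\beta$ held, Eq. (1) would fail for this $k$. So the closed sets $\{\alpha'\le\alpha\}$ and $\{\beta'\le\beta\}$ cover $\mathcal G$. The first contains the fibre over $r=1$, where $\alpha'=N$. The second contains the fibre over $r=\rho$, where $\beta'=N$.

Suppose that the two sets were disjoint. Each fibre, being convex, would lie in one of them. Their projections would then split $[1,\rho]$ into two disjoint nonempty closed sets, which is impossible. Any point of their intersection gives the required $w$. ∎

## E. Proof of Lem. 3

Define

$$h(s,a)=\xi+\sum_oq(s,a,o)\log\frac{q(s,a,o)}{p(o|s,a)+\varepsilon}.$$

Jensen's inequality gives $h\ge\xi-\log(1+\varepsilon|\mathcal O|)\ge0$.

Let $\pi(s)$ attain the minimum in the certificate. For $a=\pi(s)$, Jensen's inequality also gives

$$\sum_oq\log\frac{e^\phi(p+\varepsilon)\,u([o])}q\ \le\ \log\big((e^\phi(p+\varepsilon))u\big)(s,a)\ \le\ \log u(s)+\xi.$$

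Equivalently,

$$h(s,a)\ge\phi_q(s,a)+(q\log u)(s,a)-\log u(s),$$

where $q$ acts on the vector $\log u$.

Average this inequality over a stationary distribution $w'\in\mathcal W(q)$ of $\pi$. The last two terms cancel by Eq. (2), so $\langle w',h\rangle\ge\langle w',\phi_q\rangle$.

We claim that $\langle w,h\rangle\ge\langle w,\phi_q\rangle/\alpha$. If $\langle w,\phi_q\rangle\le0$, this follows from $h\ge0$. Otherwise Eq. (3) holds, which forces $\langle w',\phi_q\rangle>0$, and

$$\langle w,h\rangle\ \ge\ \frac{\langle w,\phi_q\rangle}{\alpha\langle w',\phi_q\rangle}\,\langle w',h\rangle\ \ge\ \frac{\langle w,\phi_q\rangle}\alpha.$$

The lemma follows because $I(w,q,e^{\phi/\alpha}(p+\varepsilon))=\langle w,h\rangle-\xi-\langle w,\phi_q\rangle/\alpha$. ∎

## F. Proof of Lem. 4

**Step 1 of Alg. 1 is well defined.** The map $u\mapsto\min_a(f_ju)(\cdot,a)$ is continuous and positive on the probability simplex. After normalization it has a fixed point by Brouwer's theorem, which gives $\mu_j$ and $u_j$. Each $\mu_ju_j(s)$ lies between $e^{-R}\sum_ou_j([o])$ and $e^R\sum_ou_j([o])$. Hence $\max u_j/\min u_j\le e^{2R}$.

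**One attempt.** By the definition of $q_j$,

$$\log\frac{q_j}{f_j}(s,a,o)\le\log u_j([o])-\log u_j(s)-\log\mu_j,$$

with equality when $a=\pi_j(s)$. Along the attempt the right side telescopes, so

$$\langle n_j,\log(q_j/f_j)\rangle\ge-2R-H\log\mu_j.$$

By Eq. (2), $\langle m_j,\log(q_j/f_j)\rangle\le-H\log\mu_j$. Subtracting,

$$\langle n_j-m_j,\ \log(q_j/f_j)\rangle\ge-2R.\tag{9}$$

**The updates.** The vectors $n_j$ and $m_j$ are nonnegative and sum to $H$, so $\|n_j-m_j\|_2^2\le2H^2$. In logarithmic coordinates, clipping is the Euclidean projection onto a box that contains $\log g$. Therefore

$$\Big\|\log\frac{f_{j+1}}g\Big\|_2^2\le\Big\|\log\frac{f_j}g\Big\|_2^2+2\eta\Big\langle n_j-m_j,\log\frac{f_j}g\Big\rangle+2\eta^2H^2.$$

Summing over $j\le J$, for any $J\le H^2$,

$$\sum_{j\le J}\Big\langle n_j-m_j,\log\frac{f_j}g\Big\rangle\ \ge\ -\frac{R^2d}{2\eta}-\eta H^4\ =\ -\frac32R\sqrt d\,H^2.\tag{10}$$

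**Summing over trajectories.** We decompose

$$\Big\langle n_j,\log\frac{q_j}g\Big\rangle=H\,I(w_j,q_j,g)+\Big\langle n_j-m_j,\log\frac{q_j}{f_j}\Big\rangle+\Big\langle n_j-m_j,\log\frac{f_j}g\Big\rangle.$$

Let $j(i)$ be the attempt containing step $i$. By the hypothesis and Eq. (9) and (10), every outcome sequence of length $JH$ satisfies

$$\prod_{i\le JH}g(s_i,a_i,o_i)\ \le\ \exp\Big(\xi JH+2RH^2+\tfrac32R\sqrt d\,H^2\Big)\prod_{i\le JH}q_{j(i)}(s_i,a_i,o_i).$$

Each $q_{j(i)}(s_i,a_i,\cdot)$ is a probability vector determined by the earlier outcomes. So the products on the right sum to one over all sequences.

Take $J=\lfloor t/H\rfloor$. The remaining steps number fewer than $H$ and multiply the sum by at most $(|\mathcal O|e^R)^H\le e^{2RH}$. The total exponent is at most $\xi t+6R\sqrt d\,H^2$. ∎

## G. Proof of Thm. 3 and Eq. (4)

**Thm. 3.** Fix $0<\theta<\kappa_c^\star$. Let $u(s)=\inf_{\mathfrak A}\mathbb E_s[e^{\theta C}]$, which lies in $[1,\infty)$. Conditioning on the first step of an arbitrary strategy gives

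$$u(s)\ge\min_a\ e^{\theta c(s,a)}\sum_{y\in\mathcal S}p(y|s,a)\,u(y).$$

So $u$ certifies $\phi=\theta c$. For every $q$ we have $\phi_q=\theta c$, which the response rule $\beta$-covers.

In the stage with parameter $H$, set $\varepsilon=1/(2SH)$ and $g=e^{\theta c/\beta}(p+\varepsilon)$. The entries of $g$ lie in $[\varepsilon,2e^{\theta c_{\max}}]$, so $|\log g|\le\log(2SH)$ for all large $H$. Lem. 3 applies with $\xi=O(1/H)$, where the constants may now depend on $M$ and $\theta$. By Lem. 4, for every starting state and every $t\le H^3$, this stage satisfies

$$Z_t(e^{\theta c/\beta}p)\le Z_t(g)\le\exp\big(O(H^2\log H)\big).$$

These bounds are uniform in the starting state, so they multiply across stages. The finitely many early stages contribute a constant factor. A stage with $H\ge2$ has begun by time $t$ only if $(H/2)^3\le t$. Hence

$$\max_s\mathbb E_s\big[e^{\theta C_t/\beta};\tau>t\big]\le\exp\big(O(t^{2/3}\log t)\big).$$

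Lem. 1 gives $\kappa_c\ge\theta/\beta$, and we let $\theta\uparrow\kappa_c^\star$. The same argument with $\mathbf 1$ and $\alpha$ in place of $c$ and $\beta$ gives $\kappa_1\ge\kappa_1^\star/\alpha$.

**Eq. (4).** Let $\alpha,\beta\ge N$. For $0<k<N$, the last inequality of Eq. (1) rearranges to

$$\Gamma(k):=\frac{\beta(\alpha-N)}k+\frac{\alpha(\beta-N)}{N-k}\ \ge\ N(\rho-1).$$

By the Cauchy–Schwarz inequality, the infimum of $\Gamma$ over real $k$ is $\Phi^2/N$. This gives the sufficient condition. It holds with equality at $\alpha=\beta=\frac N2(1+\sqrt\rho)$, which proves the last claim of Thm. 3.

For the necessary condition, take $x\in(0,1)$ and $k=\lceil x(N-1)\rceil$. Then $1\le k\le N-1$, $k\ge x(N-1)$ and $N-k\ge(1-x)(N-1)$. By Thm. 2,

$$N(\rho-1)\le\Gamma(k)\le\frac N{N-1}\,\Gamma(xN).$$

Taking the infimum over $x$ gives $\Phi^2\ge N(N-1)(\rho-1)$. ∎
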